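\documentclass[11pt]{amsart}
\usepackage{a4,amsmath,amssymb,amsthm}

\def\e{{\varepsilon}}
\def\div{\mathrm{div}\,}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\NN{\mathcal{N}}
\def\RR{\mathcal{R}}
\def\Var{\mathrm{Var}}
\def\Per{\mathrm{Per}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[Attainable Solutions and Optimal Controls in the Plane]{Attainable Solutions and Optimal $BV$-Controls for Degenerate Elliptic Problems in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a linear degenerate elliptic equation with mixed boundary conditions in a bounded planar Lipschitz domain whose Dirichlet boundary consists of finitely many arcs. The weight and its inverse are only integrable, so weak solutions need not be unique. We characterize those which are attainable, that is, limits of solutions for non-degenerate weights converging in $L^1$ together with their inverses. The criterion is a Plateau condition on the loops described by the state and its stream function. For a weight of bounded variation, the approximating weights can be chosen smooth and with converging total variations. This gives the exact relaxation of the planar optimal control problem of Buttazzo and Kogut, posed for smooth controls which meet the pointwise bounds up to a vanishing tolerance.
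\end{abstract}

\maketitle

\section{Introduction}\label{Sec 1}

This work determines which weak solutions of a degenerate elliptic equation in the plane can be approximated by the states of ordinary, non-degenerate media. The boundary value problem is
\begin{equation}\label{1.1}
\left\{
\begin{array}{ll}
-\div\big(\rho(x)\nabla y\big)+y=f&\text{ in }\Omega,\\
y=0&\text{ on }\Gamma_D,\\
\rho(x)\frac{\partial y}{\partial\nu}=0&\text{ on }\Gamma_N.
\end{array}
\right.
\end{equation}
Throughout, $\Omega\subset\R^2$ is a bounded Lipschitz domain, $\Gamma_D$ is a finite union of arcs, $f\in L^2(\Omega)$, and $\rho>0$ satisfies $\rho+\rho^{-1}\in L^1(\Omega)$. One may think of a membrane whose stiffness is allowed to vanish or to blow up.

Smooth functions need not be dense in the energy space of \eqref{1.1} (see \cite{CS,Zh98}), and the problem then has a whole affine space of weak solutions. Buttazzo and Kogut \cite{BK} took $\rho\in BV(\Omega)$ as a control and asked which class of solutions should be admitted. They proved that an optimal pair exists if all weak solutions are admitted; classes of variational solutions were studied afterwards in \cite{KL1,KL2}. A weak solution, however, may be unrelated to the behavior of any non-degenerate medium close to $\rho$. The solutions which do reflect this behavior are the \emph{attainable} ones: the limits of solutions for weights $\rho_k$, each lying between two positive constants, such that $\rho_k\to\rho$ and $\rho_k^{-1}\to\rho^{-1}$ in $L^1(\Omega)$.

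The problem of attainability was raised by Zhikov \cite{Zh98}, in terms of energy spaces. In \cite{Zh01} he used a weight for which the closure of the smooth functions has codimension one to refute natural conjectures on the limit equation. Zhikov and Pastukhova \cite{ZhPa} classified the weak solutions and proved that the solution associated with the largest energy space is attainable; see \cite{Past} for monotone equations. Limits of conductivities with no prescribed limit weight are studied in \cite{CES} in dimension at least three, and in \cite{BCD} in the plane under a uniform positive lower bound. We know of no earlier necessary and sufficient condition for the attainability of a weak solution with a general planar weight. For the control problem there is a second difficulty: the cost contains $\int_\Omega|D\rho|$, so the total variations of the approximating weights have to converge as well.

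We settle both questions. After subtraction of a bounded field which accounts for the source term, the flux $\rho\nabla y$ has locally a stream function $\psi$. The map $U=(y,\psi)$ sends the boundary of almost every small square $Q$ to a rectifiable loop $U_Q$. Let $\NN(U_Q)$ be the infimum of the negatively oriented areas of the discs spanning this loop. Our main result, Theorem \ref{Th main}, states that \emph{a weak solution is attainable if and only if}
\begin{equation}\label{1.2}
\NN(U_Q)\le\int_Qh\,dx\quad\text{for some }h\in L^1(\Omega)\text{ and almost all }Q,
\end{equation}
with a natural convention for squares that meet $\partial\Omega$. If $\rho\in BV(\Omega)$, every such solution is attained through smooth weights with $\int_\Omega|\nabla\rho_k|\,dx\to\int_\Omega|D\rho|$. It follows (Theorem \ref{Th control}) that \eqref{1.2} describes exactly the admissible class which arises when the problem of \cite{BK} is posed for smooth controls, the pointwise bounds being imposed with a vanishing tolerance.

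Condition \eqref{1.2} detects the homotopy of the loops, and energy identities cannot replace it. In Section \ref{Sec 7} we give a variational solution which satisfies all the local renormalized energy identities and is not attainable. We also show that the attainable solutions need not form a convex set, and that the optimal value found in \cite{BK} can be strictly below the attainable one.

The proof borrows several ideas. Measuring the error in the constitutive law, and reducing it by lamination, is the method of Kohn and Vogelius \cite{KV}. The use of good and bad cells and of homogeneous extensions comes from Bethuel \cite{Bethuel}. Planar Plateau problems occur in the relaxation of Jacobians \cite{FFM,Maly}, loops spanned by orientation preserving maps were studied by Titus \cite{Titus}, and a condition on grids characterizes the Sobolev limits of planar diffeomorphisms \cite{DP}. The main new step is Lemma \ref{Lemma cell}. It replaces whatever happens inside a cell by a single checkerboard singularity, whose number of sectors is paid for by the variation of the weight, and then inserts an almost optimal disc at a much smaller scale. The argument is specific to dimension two.

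\section{Notation and Preliminaries}\label{Sec 2}

Let $\Omega\subset\R^2$ be a bounded connected open set with Lipschitz boundary. Let $\Gamma_D$ be a finite, possibly empty, union of closed arcs of $\partial\Omega$ of positive length, and let $\Gamma_N=\partial\Omega\setminus\Gamma_D$. The points of $\Gamma_D\cap\overline{\Gamma_N}$ are called \emph{junctions}. A \emph{test function} is a smooth function on $\R^2$ which vanishes on $\Gamma_D$. For $q=1,2$ the test functions are dense in the space $W^{1,q}(\Omega;\Gamma_D)$ of Sobolev functions with zero trace on $\Gamma_D$. We put $\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi)$, so that
$$\det\nabla(y,\psi)=\nabla y\cdot\nabla^\perp\psi.$$
The mean of $F$ over a curve $L$ is written $\langle F\rangle_L$, and $t^\pm=\max\{\pm t,0\}$.

A \emph{weight} is a positive function $\rho$ such that $\rho+\rho^{-1}$ is integrable. It is \emph{non-degenerate} if $\rho+\rho^{-1}$ is bounded. The Hilbert space $W_\rho$ consists of those $y\in W^{1,1}(\Omega;\Gamma_D)$ for which
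$$\|y\|_\rho^2=(y,y)_\rho=\int_\Omega\big(\rho|\nabla y|^2+y^2\big)\,dx<+\infty,$$
and $H_\rho$ is the closure of the test functions in $W_\rho$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{2.1}
\|y\|_{W^{1,1}(\Omega)}\le\Big(|\Omega|+\int_\Omega\rho^{-1}dx\Big)^{1/2}\|y\|_\rho.
\end{equation}

\bigskip

\textit{Functions with Bounded Variation.} We write $D\rho=\nabla\rho\,dx+D^s\rho$, and we use the coarea formula and the following facts (see \cite[Chapter 3]{AFP}). A function $\rho\in BV(\Omega)$ has an extension to $\R^2$ with $|D\rho|(\partial\Omega)=0$. Its mollifications $\rho_j$ then converge \emph{strictly}, that is, $\rho_j\to\rho$ in $L^1(\Omega)$ and $|D\rho_j|(\Omega)\to|D\rho|(\Omega)$. On almost every line parallel to the $i$-th axis, the restriction of $\rho$ has bounded variation and coincides with both one-sided traces of $\rho$. The absolutely continuous part of its derivative is the restriction of $\partial_i\rho$, and the masses of the singular parts integrate to $|D_i^s\rho|(\Omega)$. On a curve $L$, the symbols $\Var_L$, $\sup_L$, $\inf_L$ denote the essential variation, supremum and infimum.

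\bigskip

\textit{Patches and Cells.} There are a Lipschitz polygon $P$, whose closure is a union of unit squares with vertices in $\Z^2$, and an orientation preserving bi-Lipschitz map $\Phi:\overline P\to\overline\Omega$ such that all junctions belong to $\Phi(\Z^2\cap\overline P)$. Indeed, $\Omega$ is bi-Lipschitz equivalent to a smooth domain, hence to a large square with square holes, and the junctions can be slid along the boundary.

We fix such a chart and use it to identify subsets of $P$ and $\Omega$, and functions on them. Squares, segments, affine maps, and integrals and derivatives along curves refer to $P$. Gradients, area integrals and total variations refer to $\Omega$, unless stated otherwise. The chart changes the sizes of these quantities by bounded factors, and it preserves integrals of $(\det\nabla V)^-$.

For $p\in\Z^2\cap\overline P$, the set $P\cap(p+(-1,1)^2)$ is called a \emph{patch}. It is a sector with vertex $p$, and $\partial P\cap(p+(-1,1)^2)$ contains no junction except possibly $p$. A \emph{cell of size} $r\in(0,1)$ is a nonempty set
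$$Q=P\cap R,\qquad R=x+(0,r)^2,$$
and its \emph{rim} is $L=L_Q=P\cap\partial R$. Every cell lies in a patch. The words ``almost every cell of size $r$'' refer to the Lebesgue measure in $x$; in particular we discard the squares with a side on a lattice line. Then either $L=\partial R$, and $Q$ is an \emph{interior} cell, or $L$ is an arc with both ends on $\partial P$, and $Q$ is a \emph{boundary} cell.

\bigskip

\textit{The Negative Area of a Loop.} Let $B$ be the unit disc and $\T=\partial B$. For a Lipschitz loop $u:\T\to\R^2$ put
\begin{equation}\label{2.2}
\NN(u)=\inf\Big\{\int_B(\det\nabla V)^-dx\ :\ V\in\mathrm{Lip}(\overline B;\R^2),\ V=u\text{ on }\T\Big\}.
\end{equation}
Since $\int_B\det\nabla V\,dx=\oint u_1\,du_2$, the number $2\NN(u)$ is the Plateau area of $u$ minus its signed area. If $H$ is a Lipschitz homotopy between $u$ and $w$, then attaching $H$ to a competitor gives
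\begin{equation}\label{2.3}
|\NN(u)-\NN(w)|\le\iint|\det\nabla H|.
\end{equation}
In particular $\NN(u\circ\pi)=\NN(u)$ for every Lipschitz map $\pi:\T\to\T$ of degree one. We may therefore define $\NN$ for any oriented absolutely continuous loop by means of its constant speed parametrization.

The linear homotopy between two absolutely continuous loops, after a common change of parameter which makes both Lipschitz, gives
\begin{equation}\label{2.4}
|\NN(u)-\NN(w)|\le\int_\T\Big(|u_1-w_1|\big(|u_2'|+|w_2'|\big)+|u_2-w_2|\big(|u_1'|+|w_1'|\big)\Big).
\end{equation}
This has two consequences.
\begin{enumerate}
\item[(N1)] $\NN$ is continuous under uniform convergence with bounded lengths.
\item[(N2)] Replacing a subarc of $u$ by its chord changes $\NN(u)$ by at most $4\ell_1\ell_2$, where $\ell_i$ is the variation of $u_i$ on the subarc.
\end{enumerate}

\section{Setting of the Attainability Problem}\label{Sec 3}

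We fix $f\in L^2(\Omega)$. As in \cite{BK}, a \emph{weak solution} of \eqref{1.1} is a function $y\in W_\rho$ such that $(y,\varphi)_\rho=\int_\Omega f\varphi\,dx$ for all test functions $\varphi$. For a non-degenerate weight it is unique, and we denote it by $y(\rho)$.

\begin{definition}\label{Def att}
A weak solution $y$ is attainable if there are non-degenerate weights $\rho_k$ such that
\begin{equation}\label{3.1}
\rho_k\to\rho\quad\text{and}\quad\rho_k^{-1}\to\rho^{-1}\quad\text{in }L^1(\Omega)
\end{equation}
and $y(\rho_k)\rightharpoonup y$ in $L^2(\Omega)$.
\end{definition}

Let $g\in L^2(\Omega)$, with zero mean if $\Gamma_D=\emptyset$. By the Sobolev--Poincar\'e inequality in the plane, $|\int_\Omega gv\,dx|\le C\|g\|_{L^2}\|\nabla v\|_{L^1}$ on $W^{1,1}(\Omega;\Gamma_D)$. The Hahn--Banach theorem provides a field $\sigma_0\in L^\infty(\Omega)^2$, of norm at most $C\|g\|_{L^2}$, such that
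\begin{equation}\label{3.2}
\int_\Omega\sigma_0\cdot\nabla v\,dx=\int_\Omega gv\,dx\qquad\forall v\in W^{1,1}(\Omega;\Gamma_D).
\end{equation}

Given a weak solution $y$, we fix any bounded field $\sigma_0$ satisfying \eqref{3.2} with $g=f-y$. The integrable field $\rho\nabla y-\sigma_0$ is orthogonal to the gradients of all test functions. Hence on each patch
\begin{equation}\label{3.3}
\rho\nabla y=\sigma_0+\nabla^\perp\psi,
\end{equation}
where $\psi\in W^{1,1}$ is unique up to an additive constant and has constant trace on the arc of $\Gamma_N$ belonging to the patch. We set $U=(y,\psi)$. The additive constant will play no role. Note that $\nabla U$ is defined on all of $\Omega$ and that $\rho^{-1}|\nabla\psi|^2\in L^1(\Omega)$.

For almost every cell, $U$ is absolutely continuous on the rim. For almost every boundary cell, its restriction $u$ to the rim is moreover \emph{compatible}, in the following sense: $u_1=0$ at each end lying on $\Gamma_D$, and $u_2$ has the same value at the two ends if both lie on $\Gamma_N$.

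We turn a compatible path $u$ into a loop as follows. If the two ends are of the same type, let $c(u)$ be one of the two end values. If they are of different types, let $c(u)=(0,\beta)$, where $\beta$ is the value of $u_2$ at the Neumann end. Then join both end values to $c(u)$ by segments; these are parallel to the axes. The symbol $\NN(u)$ refers to the resulting loop. Rims are oriented counterclockwise, and the loop obtained from $U$ on the rim of $Q$ is denoted by $U_Q$.

\begin{definition}\label{Def Plateau}
A weak solution $y$ is a Plateau solution if there is a nonnegative $h\in L^1(\Omega)$ such that, for every $r\in(0,1)$,
\begin{equation}\label{3.4}
\NN(U_Q)\le\int_Qh\,dx\qquad\text{for almost every cell }Q\text{ of size }r.
\end{equation}
\end{definition}

Theorem \ref{Th main} will show that this notion depends neither on $\Phi$ nor on $\sigma_0$. We shall say that a Lipschitz map $Z=(Z_1,Z_2)$ on a cell or a patch \emph{respects the boundary conditions} if $Z_1$ vanishes on its Dirichlet arc and $Z_2$ is constant on its Neumann arc.

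\section{Necessity of the Plateau Condition}\label{Sec 4}

The following compactness property is essentially known \cite{BK,ZhPa}.

\begin{lemma}\label{Lemma comp}
Let $\rho_k$ be non-degenerate weights satisfying \eqref{3.1}, and let $y_k=y(\rho_k)$. Then there is a weak solution $y$ such that, along a subsequence,
$$y_k\to y\text{ in }L^2(\Omega),\qquad\nabla y_k\rightharpoonup\nabla y\ \text{ and }\ \rho_k\nabla y_k\rightharpoonup\rho\nabla y\ \text{ in }L^1(\Omega)^2.$$
\end{lemma}

\begin{proof}
Since $\|y_k\|_{\rho_k}\le\|f\|_{L^2}$, we may assume that $y_k\rightharpoonup y$ and $\rho_k^{1/2}\nabla y_k\rightharpoonup F$ in $L^2$. By \eqref{3.1}, $\rho_k^{\pm1/2}\to\rho^{\pm1/2}$ in $L^2$. Hence $\nabla y_k\rightharpoonup\rho^{-1/2}F$ and $\rho_k\nabla y_k\rightharpoonup\rho^{1/2}F$ in $L^1$. Thus $F=\rho^{1/2}\nabla y$, and $y$ is a weak solution. By Rellich's theorem $y_k\to y$ in $L^1$. The gradients being equi-integrable, the Sobolev inequality shows that $\|(|y_k|-t)^+\|_{L^2}\to0$ as $t\to\infty$, uniformly in $k$. This gives the convergence in $L^2$.
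\end{proof}

\begin{proposition}\label{Prop nec}
Every attainable solution satisfies \eqref{3.4} with $h=|\sigma_0|^2/(4\rho)$.
\end{proposition}

\begin{proof}
Let $y_k=y(\rho_k)$ converge to $y$ as in Lemma \ref{Lemma comp}. Adding to $\sigma_0$ a solution of \eqref{3.2} for $g=y-y_k$, we obtain fields $\sigma_{0,k}\to\sigma_0$ in $L^\infty$ which satisfy \eqref{3.2} for $g=f-y_k$. On a fixed patch write $\rho_k\nabla y_k=\sigma_{0,k}+\nabla^\perp\psi_k$, where $\psi_k$ has the same mean as $\psi$. The maps $U_k=(y_k,\psi_k)$ belong to $W^{1,2}$ and converge to $U$ weakly in $W^{1,1}$. Moreover
\begin{equation}\label{4.1}
\det\nabla U_k=\rho_k|\nabla y_k|^2-\sigma_{0,k}\cdot\nabla y_k\ge-\frac{|\sigma_{0,k}|^2}{4\rho_k},
\end{equation}
and the right-hand side tends to $-h$ in $L^1$. By density in $W^{1,2}$, there are Lipschitz maps $V_k$ which respect the boundary conditions and satisfy
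$$\|V_k-U_k\|_{W^{1,1}}+\|\det\nabla V_k-\det\nabla U_k\|_{L^1}\to0.$$

Let $Q$ be a cell in the patch, with rim $L$. If $Q$ is a boundary cell, $V_k$ maps its Dirichlet arc into a vertical line and its Neumann arc into a horizontal line. By (N2) we may replace these pieces by their chords at no cost. In all cases, therefore,
\begin{equation}\label{4.2}
\NN(V_k|_L)=\NN(V_k|_{\partial Q})\le\int_Q(\det\nabla V_k)^-dx\le\int_Qh\,dx+o(1).
\end{equation}

We may assume that $\sum_k\|V_k-U\|_{L^1}<\infty$. By equi-integrability there is a nondecreasing superlinear function $\Theta\ge0$ such that $\int\Theta(|\nabla V_k|)\,dx$ is bounded. Fix $r$. By Fubini's theorem and Fatou's lemma, for almost every cell of size $r$ we have $V_k\to U$ in $L^1(L)$, and $\int_L\Theta(|\nabla V_k|)$ is bounded along a subsequence. This subsequence is equicontinuous on $L$ and has bounded lengths. It converges uniformly to $U|_L$, and the closing segments converge as well. Now (N1) and \eqref{4.2} give \eqref{3.4}.
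\end{proof}

\section{Characterization of Attainable Solutions}\label{Sec 5}

For the converse we construct a weight $a$ and a Lipschitz map $Z$, close to $\rho$ and $U$, which almost satisfy the constitutive law \eqref{3.3}. We use the notation
\begin{equation}\label{5.1}
K(a,Z)=\frac{|\nabla^\perp Z_2-a\nabla Z_1|^2}{a}=a|\nabla Z_1|^2+a^{-1}|\nabla Z_2|^2-2\det\nabla Z.
\end{equation}
Clearly $K(a,Z)\le2a|\nabla Z_1|^2+2a^{-1}|\nabla Z_2|^2$. The first lemma is a form of the relaxation in \cite{KV}.

\begin{lemma}\label{Lemma disc}
Let $w:\T\to\R^2$ be Lipschitz and let $\eta>0$. There are a Lipschitz map $V$ on $\overline B$, equal to $w$ on $\T$, and a positive $a_0\in C^\infty(\overline B)$ such that $\int_BK(a_0,V)\,dx\le4\NN(w)+\eta$.
\end{lemma}

\begin{proof}
Consider a matrix $M$ with rows $M_1\ne0$ and $M_2=\alpha n+\beta n^\perp$, where $n=M_1/|M_1|$. It is the midpoint of the two matrices with rows
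$$(2M_1,\ \beta n^\perp)\qquad\text{and}\qquad(0,\ 2\alpha n+\beta n^\perp).$$
Their difference has rank one, and the product of the lengths of the rows is $2|\det M|$ for the first and $0$ for the second. So a simple laminate lowers $|M_1||M_2|$ to $|\det M|$ on average. If $M_1=0$, these two numbers already agree.

Let $\delta>0$, and let $V^0$ realize \eqref{2.2} up to $\delta$. Keeping its boundary values and a bound on its gradient, approximate $V^0$ in $W^{1,2}$ by maps which are piecewise affine outside a thin boundary layer. Then insert fine laminates in the affine pieces (see \cite[Chapter 9]{Dac}). This gives a Lipschitz map $V$ with boundary values $w$ and
$$\int_B|\nabla V_1||\nabla V_2|\,dx\le\int_B|\det\nabla V^0|\,dx+\delta.$$
For $a_0=(|\nabla V_2|+\kappa)/(|\nabla V_1|+\kappa)$, $\kappa>0$, we have
$$K(a_0,V)\le2(|\nabla V_1|+\kappa)(|\nabla V_2|+\kappa)-2\det\nabla V.$$
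The Jacobians of $V$ and $V^0$ have the same integral. Hence $\int_BK(a_0,V)\,dx\le4\NN(w)+7\delta$ for small $\kappa$. It remains to take $\delta=\eta/8$ and to mollify the non-degenerate weight $a_0$.
\end{proof}

We shall use the following grids. For $r=1/n$, $n\ge2$, and $\zeta\in[\frac14,\frac34]^2$, the \emph{grid cells} are
\begin{equation}\label{5.2}
Q=P\cap\big(p+r\zeta-(0,r)^2\big),\qquad p\in r\Z^2\cap\overline P.
\end{equation}
They are disjoint and, together with their rims, cover $P$. Each one is the cone over its rim with vertex at its \emph{center} $p$. The rim consists of at most four segments, called \emph{edges}, with lengths between $r/4$ and $r$. In a boundary cell, $\partial Q\cap\partial P$ consists of two segments issuing from $p$, and a junction can occur only at $p$.

\begin{lemma}\label{Lemma cell}
Let $Q$ be a grid cell with rim $L$, let $b$ be a weight on $L$, and let $u:\overline L\to\R^2$ be Lipschitz, and compatible if $Q$ is a boundary cell. Put
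$$E=\big\langle b+b^{-1}+b|u_1'|^2+b^{-1}|u_2'|^2\big\rangle_L,$$
the derivatives being taken with respect to arc length. Then there are a non-degenerate weight $a$ on $Q$ and a Lipschitz extension $Z$ of $u$ to $\overline Q$, respecting the boundary conditions, such that
\begin{equation}\label{5.3}
\int_Q\big(a+a^{-1}+|\nabla Z|+K(a,Z)\big)\,dx\le C\big(r^2E+\NN(u)\big).
\end{equation}
If $b\in BV(L)$, then in addition $a\in BV(Q)$, the trace of $a$ on $L$ does not exceed $\sup_Lb$, and
\begin{equation}\label{5.4}
|Da|(Q)\le Cr\big(\Var_Lb+\sup\nolimits_Lb\big).
\end{equation}
The constant $C$ depends only on $\Phi$.
\end{lemma}

\begin{proof}
Truncating $b$ between $1/k$ and $k$, with $k$ large, at most doubles $E$ and increases neither $\Var_Lb$ nor $\sup_Lb$. So we may assume that $b$ is non-degenerate. Let $\gamma:[0,1]\to\overline L$ be a constant speed parametrization. We regard $b$ and $u$ as functions of $\omega\in[0,1]$, and denote $d/d\omega$ by a dot. Then
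$$e:=\int_0^1\big(b\,\dot u_1^2+b^{-1}\dot u_2^2\big)\,d\omega\le Cr^2E.$$

\smallskip
\emph{Step 1: a staircase.} Divide $[0,1]$ into finitely many consecutive intervals $A$ such that
\begin{equation}\label{5.5}
\int_Ab\,d\omega\int_Ab^{-1}d\omega\le4,
\end{equation}
with equality for all but the last one. Equality implies $\sup_Ab\ge4\inf_Ab$, and then $\sup_Ab\le\frac43\Var_Ab$. Therefore
\begin{equation}\label{5.6}
\sum_A\sup\nolimits_Ab\le\tfrac43\Var_Lb+\sup\nolimits_Lb.
\end{equation}
Cut each $A$ into two intervals on which $b^{-1}$ has the same integral. One of them carries at least half of $\int_Ab$; call it $A_2$, and call the other $A_1$. Choose compact intervals $J_i$ in the interior of $A_i$ with
$$\int_{J_1}b^{-1}\ge\frac13\int_Ab^{-1},\qquad\int_{J_2}b\ge\frac13\int_Ab.$$
Define $w$ on $A$ by requiring that $w=u$ at the two endpoints, that $\dot w_1$ be a constant multiple of $b^{-1}\chi_{J_1}$, and that $\dot w_2$ be a constant multiple of $b\chi_{J_2}$.

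Let $\ell=\int_A|\dot u_1|$. Then $\ell^2\le\int_Ab^{-1}\int_Ab\,\dot u_1^2$, and $|u_1-w_1|\le\ell$ on $A$. With \eqref{5.5} this gives
\begin{equation}\label{5.7}
\int_Ab\,\dot w_1^2\le3\int_Ab\,\dot u_1^2,\qquad\int_Ab\,|u_1-w_1|^2\le4\int_Ab\,\dot u_1^2.
\end{equation}
The same inequalities hold for the second components, with $b^{-1}$ in place of $b$.

\smallskip
\emph{Step 2: a checkerboard.} Introduce on $Q$ the coordinates $x=p+\exp(-t)(\gamma(\omega)-p)$, $t>0$. Up to factors bounded above and below in terms of $\Phi$, weighted Dirichlet integrals are the same in $x$ and in $(t,\omega)$, the area element is $r^2\exp(-2t)\,dt\,d\omega$, and total variations acquire the factor $r\exp(-t)$. For $t\le1$ put
$$Z=(1-t)u(\omega)+tw(\omega),\qquad a=b(\omega).$$
For $t\ge1$ put
$$Z=w(\omega),\qquad a=\begin{cases}b(\omega)\exp\big(-\frac{t-1}2\big)&\text{on the intervals }A_1,\\[2pt] b(\omega)\exp\big(\frac{t-1}2\big)&\text{on the intervals }A_2.\end{cases}$$
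Since $w_1$ varies only in the intervals $A_1$, and $w_2$ only in the intervals $A_2$, the energy density decays exponentially in $t$. Thus \eqref{5.7} yields
$$\int_Q\big(a|\nabla Z_1|^2+a^{-1}|\nabla Z_2|^2\big)\,dx\le Ce,\qquad\int_Q(a+a^{-1})\,dx\le Cr^2E.$$
These two bounds control the integrals of $K(a,Z)$ and $|\nabla Z|$ by $Cr^2E$. If $b\in BV(L)$, then $|\partial_ta|\le\exp(t/2)\sup_Lb$ and
$$\Var\,a(t,\cdot)\le\exp(t/2)\Big(\Var_Lb+4\sum_A\sup\nolimits_Ab\Big).$$
Integrating against $r\exp(-t)\,dt$ and using \eqref{5.6}, we obtain \eqref{5.4}. In a boundary cell $Z$ is constant on each of the two radial sides, and so satisfies the boundary conditions there. Finally, \eqref{2.3} applied to the layer $0\le t\le1$ gives
\begin{equation}\label{5.8}
\NN(w)\le\NN(u)+Ce.
\end{equation}

\smallskip
\emph{Step 3: the core.} The pair $(a,Z)$ is still singular at $p$. We redefine it on $Q_s=p+s(Q-p)$, for a small $s>0$.

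If $Q$ is a boundary cell, extend $w$ to $\partial Q$ by letting it run through the two closing segments along the two radial sides, with $w(p)=c(w)$, and keeping it constant near the endpoints of these sides. This extension satisfies the boundary conditions. In all cases we can write $w=\widehat w\circ\pi_1$ on $\partial Q$, where $\pi_1:\partial Q\to\T$ is bi-Lipschitz and orientation preserving, and $\widehat w$ is a Lipschitz loop for which $\widehat w_1'$ and $\widehat w_2'$ have disjoint compact supports. Rescaling $\pi_1$ gives a map $\pi:\partial Q_s\to\T$.

We now work in $\Omega$. There $Q_s$ contains a Euclidean disc $B_s$, with center $x_s$, whose radius and distance from $\partial Q_s$ are comparable to $sr$. Both $\pi$ and $(x-x_s)/|x-x_s|$ have degree one on $\partial Q_s$. Hence, in complex notation,
\begin{equation}\label{5.9}
\pi(x)=\exp(i\theta(x))\,\frac{x-x_s}{|x-x_s|}
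\end{equation}
with a continuous real function $\theta$. Intrinsic and Euclidean distances on $\partial Q_s$ are comparable uniformly in $s$, so we may take $|\theta|\le C'$ and $\mathrm{Lip}\,\theta\le C'/(sr)$, where $C'$ denotes constants independent of $s$. Extend $\theta$ to $Q_s$, with bounds of the same form, so that it vanishes on $B_s$. Then \eqref{5.9} defines $\pi$ on $Q_s\setminus B_s$, with $|\nabla\pi|\le C'/(sr)$.

Given $\eta>0$, take a positive Lipschitz function $\alpha$ on $\T$ which equals $\eta$ on the support of $\widehat w_1'$ and $1/\eta$ on the support of $\widehat w_2'$. On $Q_s\setminus B_s$ put $Z=\widehat w\circ\pi$ and $a=\alpha\circ\pi$. On $B_s$ use a rescaled copy of the pair given by Lemma \ref{Lemma disc} for $\widehat w$. Now $Z$ is Lipschitz on $\overline Q$ and $a$ is non-degenerate. Since the integral of $K$ is invariant under dilations,
$$\int_{Q_s}K(a,Z)\,dx\le C'\eta\,(\mathrm{Lip}\,\widehat w)^2+4\NN(w)+\eta,$$
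with $C'$ independent of $s$ and $\eta$. In view of \eqref{5.8} and $E\ge2$, we can fix $\eta$ so that this is at most $C(r^2E+\NN(u))$ for all $s$.

With $\eta$ fixed, $a$, $a^{-1}$ and $s|\nabla Z|$ are bounded on $Q_s$ independently of $s$. So the other terms in \eqref{5.3} contribute $O(s)$ on $Q_s$. Likewise $|Da|(Q_s)=O(s)$, and the jump of $a$ across the rim of $Q_s$ has mass $O(s^{1/2})$. A sufficiently small $s$ gives \eqref{5.3} and \eqref{5.4}.
\end{proof}

We next assemble the cells. It is useful to do so for a weight $b$ which is only comparable to $\rho$.

\begin{proposition}\label{Prop grid}
Let $y$ be a Plateau solution for the weight $\rho$, and let $b$ be a weight such that $b/\rho$ and $\rho/b$ are bounded. For $r=1/n$, $n\ge2$, there are non-degenerate weights $a_r$, Lipschitz functions $z_r$ vanishing on $\Gamma_D$, and bounded fields $\sigma_r$ satisfying \eqref{3.2} with $g=f-y$, such that, as $r\to0$,
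\begin{gather}
a_r\to b\ \text{ and }\ a_r^{-1}\to b^{-1}\ \text{ in }L^1(\Omega),\qquad z_r\to y\ \text{ in }W^{1,1}(\Omega),\label{5.10}\\
\int_\Omega\frac{|\sigma_r-a_r\nabla z_r|^2}{a_r}\,dx\to\int_\Omega\frac{(\rho-b)^2}{b}|\nabla y|^2dx.\label{5.11}
\end{gather}
If $b\in BV(\Omega)$, they can be chosen so that, with $C$ depending only on $\Phi$,
\begin{equation}\label{5.12}
\limsup_{r\to0}|Da_r|(\Omega)\le|Db|(\Omega)+C|D^sb|(\Omega).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: choice of the grid.} The function
$$G=b+b^{-1}+b|\nabla y|^2+b^{-1}|\nabla\psi|^2$$
is integrable. For an integrable $F$, let $\overline F_r$ be the step function equal to $\langle F\rangle_{L_Q}$ on each grid cell $Q$, and put
$$\Delta_r(F)=\sum_Q\int_Q\big\langle|F-F(x)|\big\rangle_{L_Q}\,dx\ \ge\ \|\overline F_r-F\|_{L^1}.$$
By Fubini's theorem, the average of $\Delta_r(F)$ over the shifts $\zeta$ in \eqref{5.2} is at most $C\|F\|_{L^1}$. It tends to zero with $r$ when $F$ is uniformly continuous, and hence for every $F\in L^1$.

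By Chebyshev's inequality we can choose $\zeta=\zeta(r)$, outside any prescribed null set, so that $\Delta_r(F)\to0$ when $F$ is $G$, $b$, $b^{-1}$, or the gradient $\nabla_PU$ of $U$ in the coordinates of $P$. We require that \eqref{3.4} hold for all grid cells, and that on all rims $U$ be absolutely continuous and compatible, with derivative given by $\nabla_PU$. If $b\in BV(\Omega)$, the slicing facts of Section \ref{Sec 2} allow us to require also that both traces of $b$ on each edge equal its restriction, that $b|_{L_Q}$ have no jumps at the corners, that $\Delta_r(|\nabla b|)\to0$, and that
\begin{equation}\label{5.13}
r\Var_{L_Q}b\le Cr^2\langle|\nabla b|\rangle_{L_Q}+s_Q,\qquad s_Q\ge0,\qquad\sum_Qs_Q\le C|D^sb|(\Omega).
\end{equation}

Put $G_Q=\langle G\rangle_{L_Q}$ and $b_Q=\langle b\rangle_{L_Q}$. Call $Q$ \emph{good} if $b_Q\langle b^{-1}\rangle_{L_Q}\le2$, and \emph{bad} otherwise. The step function formed by these products tends to $1$ in measure. So the union $S_r$ of the bad cells satisfies $|S_r|\to0$.

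\smallskip
\emph{Step 2: the edges.} We replace $U$ on each edge by a Lipschitz map $u$ with the same end values. On an edge $A$ of a good cell we take $u$ affine. On such an edge $\langle b\rangle_A\langle b^{-1}\rangle_A\le C$, and the variations $\ell_1,\ell_2$ of $y,\psi$ satisfy
\begin{equation}\label{5.14}
\ell_1^2\le Cr^2\langle b^{-1}\rangle_A\langle G\rangle_A,\qquad\ell_2^2\le Cr^2\langle b\rangle_A\langle G\rangle_A.
\end{equation}
Hence $\langle b|u_1'|^2+b^{-1}|u_2'|^2\rangle_A\le C\langle G\rangle_A$ and $\ell_1\ell_2\le Cr^2\langle G\rangle_A$.

On any other edge we approximate $y'$ in $L^2(A,b)$ and $\psi'$ in $L^2(A,b^{-1})$ by bounded functions with the same integrals. This is possible because both spaces contain $L^\infty(A)$ as a dense subspace and embed in $L^1(A)$. If the approximation is close enough, then (N1), (N2) and \eqref{3.4} give, for every cell,
\begin{equation}\label{5.15}
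\big\langle b|u_1'|^2+b^{-1}|u_2'|^2\big\rangle_{L_Q}\le CG_Q,\qquad\NN(u|_{L_Q})\le\int_Qh\,dx+Cr^2G_Q.
\end{equation}

\smallskip
\emph{Step 3: the cells.} On a bad cell we define $(a_r,Z)$ by Lemma \ref{Lemma cell}. Since $\overline G_r\to G$ in $L^1$ and $|S_r|\to0$, \eqref{5.15} implies
\begin{equation}\label{5.16}
\int_{S_r}\big(a_r+a_r^{-1}+|\nabla Z|+K(a_r,Z)\big)\,dx\le C\int_{S_r}(\overline G_r+h)\,dx\to0.
\end{equation}

On a good cell with center $p$, let $a_r$ be the truncation of $b$ between $b_Q/2$ and $2b_Q$, and let
$$Z(p+s(x-p))=c+s(u(x)-c),\qquad x\in\overline{L_Q},\quad0\le s\le1.$$
For a boundary cell we take $c=c(u)$, so that $Z$ respects the boundary conditions. For an interior cell, $c$ is the value at $p$ of the bilinear interpolation of the four corner values. In both cases $c_i$ lies in the range of $u_i$, so $|\nabla Z_i|\le C\max|u_i'|$. By \eqref{5.14},
\begin{equation}\label{5.17}
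a_r+a_r^{-1}+a_r|\nabla Z_1|^2+a_r^{-1}|\nabla Z_2|^2\le C\overline G_r\quad\text{on the good cells}.
\end{equation}

The maps $Z$ agree along the edges, once the same branch of $\psi$ is used. Thus $z_r=Z_1$ is Lipschitz on $\overline\Omega$ and vanishes on $\Gamma_D$, while $Z_2-\psi$ is a single-valued function in $W^{1,1}(\Omega)$ with zero trace on $\Gamma_N$. Define the bounded field
$$\sigma_r=\sigma_0+\nabla^\perp Z_2=\rho\nabla y+\nabla^\perp(Z_2-\psi).$$
For a test function $\varphi$ we have $\int_\Omega\nabla^\perp(Z_2-\psi)\cdot\nabla\varphi\,dx=-\int_{\partial\Omega}(Z_2-\psi)\,d\varphi=0$. By density, $\sigma_r$ satisfies \eqref{3.2} with $g=f-y$.

\smallskip
\emph{Step 4: convergence.} On a good interior cell the operation $U|_{L_Q}\mapsto Z$ is linear and reproduces affine maps. Hence
$$|\nabla_PZ-M|\le C\big\langle|\nabla_PU-M|\big\rangle_{L_Q}\quad\text{on }Q$$
for every constant matrix $M$. Taking $M=\nabla_PU(x)$ at the point $x$, we see that the integral of $|\nabla Z-\nabla U|$ over all these cells is at most $C\Delta_r(\nabla_PU)$. The other cells have vanishing total area, so $\nabla Z\to\nabla U$ in measure. Also $a_r\to b$ in measure, because $\overline b_r\to b>0$.

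On the good cells, \eqref{5.17} bounds $a_r^{\pm1}$, $|\nabla Z|$ and the integrand on the left of \eqref{5.11} by a multiple of the equi-integrable sequence $\overline G_r$. On the bad cells their integrals tend to zero, by \eqref{5.16} and the boundedness of $\sigma_0$. Vitali's theorem gives \eqref{5.11}, as well as $a_r^{\pm1}\to b^{\pm1}$ and $\nabla z_r\to\nabla y$ in $L^1$. Finally, $z_r=y$ at the ends of the edges, so $|z_r-y|\le CrG_Q$ on $L_Q$ by \eqref{5.15}. The Poincar\'e inequality with a boundary term then yields
$$\int_Q|z_r-y|\,dx\le Cr\int_Q\big(|\nabla z_r-\nabla y|+G_Q\big)\,dx.$$
Summing over the cells completes the proof of \eqref{5.10}.

\smallskip
\emph{Step 5: the total variation.} Let $b\in BV(\Omega)$. Call $Q$ \emph{oscillating} if $\sup_{L_Q}b>2\inf_{L_Q}b$, and let $O_r$ be the union of these cells. Every bad cell is oscillating. On an oscillating cell
\begin{equation}\label{5.18}
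b_Q\le\sup\nolimits_{L_Q}b\le2\Var_{L_Q}b.
\end{equation}
By \eqref{5.13}, $\int_{O_r}\overline b_r\,dx=O(r)$. Since $\overline b_r\to b>0$ in $L^1$, it follows that $|O_r|\to0$.

On a good cell $a_r$ is a truncation of $b$, so $|Da_r|(Q)\le|Db|(Q)$. On a bad cell we have \eqref{5.4}. The trace of $a_r$ on $L_Q$ from inside $Q$ equals $b$ if $Q$ is not oscillating, and differs from $b$ by at most $\sup_{L_Q}b$ otherwise. Adding the contributions of cells and edges, and using \eqref{5.18} and \eqref{5.13}, we get
\begin{align*}
|Da_r|(\Omega)&\le|Db|(\Omega)+C\sum_{Q\subset O_r}r\Var_{L_Q}b\\
&\le|Db|(\Omega)+C\int_{O_r}|\nabla b|\,dx+C\Delta_r(|\nabla b|)+C|D^sb|(\Omega).
\end{align*}
This proves \eqref{5.12}.
\end{proof}

It remains to remove the last term in \eqref{5.12}. Mollifications of $\rho$ cannot be used as $b$, since they need not be comparable to $\rho$. The next lemma provides a substitute, which works even if $\rho$ jumps to zero along curves.

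\begin{lemma}\label{Lemma BV}
Let $\rho\in BV(\Omega)$ be a weight and let $\e>0$. There are weights $b_j\in BV(\Omega)$ such that $b_j/\rho$ and $\rho/b_j$ are bounded uniformly in $j$, $b_j\to\rho$ almost everywhere, and
$$\limsup_{j\to\infty}|Db_j|(\Omega)\le|D\rho|(\Omega)+\e,\qquad\limsup_{j\to\infty}|D^sb_j|(\Omega)\le\e.$$
\end{lemma}

\begin{proof}
By the coarea formula there are $0<\lambda<\Lambda$ such that
$$2|D\min\{\rho,\lambda\}|(\Omega)+|D(\rho-\Lambda)^+|(\Omega)\le\e.$$
Let $T$ be the truncation of $\rho$ between $\lambda$ and $\Lambda$, and let $q=\min\{\rho/\lambda,1\}$. Then $\rho=qT+(\rho-\Lambda)^+$. Extend $S=1/T$ to $\R^2$ with values in $[1/\Lambda,1/\lambda]$ and $|DS|(\partial\Omega)=0$, and let $S_j$ be its mollifications by radial kernels. Put
$$T_j=1/S_j,\qquad b_j=qT_j+(\rho-\Lambda)^+.$$
Then $\lambda/\Lambda\le b_j/\rho\le\Lambda/\lambda$, $b_j\to\rho$ almost everywhere, and
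\begin{equation}\label{5.19}
Db_j=q\nabla T_j\,dx+T_j\,Dq+D(\rho-\Lambda)^+.
\end{equation}

The sequence $S_j$ converges strictly. By the coarea formula and the lower semicontinuity of the perimeter, $\Per(\{S_j>t\};\Omega)$ converges to $\Per(\{S>t\};\Omega)$ in $L^1(dt)$. Integrating against $t^{-2}$ on $[1/\Lambda,1/\lambda]$, we find
$$\int_\Omega|\nabla T_j|\,dx\to|DT|(\Omega)\le|D\rho|(\Omega).$$

Again by the coarea formula, $|Dq|$-almost every point lies on the reduced boundary of a set $\{q>t\}$ with $0<t<1$. The complement of this set has density $1/2$ at such a point, and $S=1/\lambda$ on that complement. Thus $\liminf_jS_j\ge1/(2\lambda)$ there. Since $T_j\le\Lambda$, Fatou's lemma gives
$$\limsup_{j\to\infty}\int_\Omega T_j\,d|Dq|\le2\lambda|Dq|(\Omega)=2|D\min\{\rho,\lambda\}|(\Omega).$$
Both assertions now follow from \eqref{5.19}.
\end{proof}

Combining these results, we obtain the characterization.

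\begin{theorem}\label{Th main}
Let $\Omega\subset\R^2$ and $\Gamma_D$ be as in Section \ref{Sec 2}, let $\rho$ be a weight, let $f\in L^2(\Omega)$, and let $y$ be a weak solution of \eqref{1.1}. The following assertions are equivalent:
\begin{enumerate}
\item[(i)] $y$ is attainable;
\item[(ii)] $y$ is a Plateau solution;
\item[(iii)] there are positive $\rho_k\in C^\infty(\overline\Omega)$ satisfying \eqref{3.1} and $\int_\Omega\rho_k\,dx=\int_\Omega\rho\,dx$, such that $y(\rho_k)\to y$ strongly in $W^{1,1}(\Omega)$.
\end{enumerate}
If they hold and $\rho\in BV(\Omega)$, the weights in {\rm(iii)} can be chosen so that
\begin{equation}\label{5.20}
\lim_{k\to\infty}\int_\Omega|\nabla\rho_k|\,dx=\int_\Omega|D\rho|.
\end{equation}
\end{theorem}

\begin{proof}
Since $W^{1,1}(\Omega)$ embeds in $L^2(\Omega)$, (iii) implies (i). By Proposition \ref{Prop nec}, (i) implies (ii).

Assume (ii), and let $b$, $a_r$, $z_r$, $\sigma_r$ be as in Proposition \ref{Prop grid}. For every $v\in W^{1,2}(\Omega;\Gamma_D)$,
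$$(y(a_r)-z_r,v)_{a_r}=\int_\Omega(y-z_r)v\,dx+\int_\Omega(\sigma_r-a_r\nabla z_r)\cdot\nabla v\,dx.$$
Taking $v=y(a_r)-z_r$ and using \eqref{5.10} and \eqref{5.11}, we obtain
\begin{equation}\label{5.21}
\limsup_{r\to0}\|y(a_r)-z_r\|_{a_r}^2\le\int_\Omega\frac{(\rho-b)^2}{b}|\nabla y|^2dx.
\end{equation}
For a general weight take $b=\rho$. Then \eqref{5.21}, \eqref{2.1} and \eqref{5.10} show that $y(a_r)\to y$ in $W^{1,1}(\Omega)$.

If $\rho\in BV(\Omega)$, take instead $b=b_j$ from Lemma \ref{Lemma BV}. By dominated convergence, as $j\to\infty$, the right-hand side of \eqref{5.21} tends to zero and $b_j^{\pm1}\to\rho^{\pm1}$ in $L^1$. Choose first $\e$ small, then $j$ large, and then $r$ small. In view of \eqref{5.12}, this gives non-degenerate weights $\rho_k$ satisfying \eqref{3.1}, with $y(\rho_k)\to y$ in $W^{1,1}(\Omega)$ and $\limsup_k|D\rho_k|(\Omega)\le|D\rho|(\Omega)$. By lower semicontinuity the total variations converge.

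Each of the weights so obtained can be replaced by a sufficiently fine mollification. Indeed, the mollifications of a non-degenerate weight have the same bounds and converge in $L^1$, strictly in the $BV$ case, and so their solutions converge in $W^{1,2}(\Omega)$. Finally we restore the mass by multiplying $\rho_k$ by a constant $c_k\to1$. All the convergences persist, because $\|y(c_k\rho_k)-y(\rho_k)\|_{\rho_k}\le C|c_k-1|\,\|f\|_{L^2}$.
\end{proof}

\section{Existence of Attainable Optimal Solutions}\label{Sec 6}

Let $\xi_1\le\xi_2$ be two weights, let $m>0$, and let $y_d\in L^2(\Omega)$. The admissible controls and the cost of \cite{BK} are
\begin{gather*}
\RR_{ad}=\Big\{\rho\in BV(\Omega)\ :\ \int_\Omega\rho\,dx=m,\ \ \xi_1\le\rho\le\xi_2\text{ a.e.}\Big\},\\
I(\rho,y)=\int_\Omega|y-y_d|^2dx+\int_\Omega\rho|\nabla y|^2dx+\int_\Omega|D\rho|.
\end{gather*}
There $I$ is minimized over the set $\Xi_W$ of all pairs formed by a control $\rho\in\RR_{ad}$ and a corresponding weak solution. Following \cite{BK}, we say that $(\rho_k,y_k)$ $\tau$-converges to $(\rho,y)$ if $\|\rho_k\|_{BV}+\|y_k\|_{\rho_k}$ is bounded, $\rho_k\to\rho$ in $L^1$, $y_k\rightharpoonup y$ in $L^2$, and $\rho_k\nabla y_k\to\rho\nabla y$ in the sense of distributions.

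The set $\RR_{ad}$ may contain no non-degenerate weight. We therefore impose the bounds on smooth controls with a tolerance $\e>0$. Let $\RR_\e$ be the set of positive $\rho\in C^\infty(\overline\Omega)$ such that
$$\int_\Omega\rho\,dx=m,\qquad\int_\Omega\big((\rho-\xi_2)^++(\rho^{-1}-\xi_1^{-1})^+\big)\,dx\le\e.$$
A sequence $(\rho_k,y(\rho_k))$ with $\rho_k\in\RR_{\e_k}$ and $\e_k\to0$ will be called \emph{classical}. Define
\begin{gather*}
\Xi_P=\big\{(\rho,y)\in\Xi_W\ :\ y\text{ is a Plateau solution}\big\},\\
\overline I(\rho,y)=\int_\Omega|y-y_d|^2dx+\int_\Omega(f-y)y\,dx+\int_\Omega|D\rho|.
\end{gather*}

\begin{theorem}\label{Th control}
Let $\Omega\subset\R^2$ and $\Gamma_D$ be as in Section \ref{Sec 2}, let $f,y_d\in L^2(\Omega)$, and assume that $\RR_{ad}\ne\emptyset$.
\begin{enumerate}
\item[(a)] $\Xi_P$ is the set of $\tau$-limits of classical sequences. For $(\rho,y)\in\Xi_P$, the least value of $\liminf_kI(\rho_k,y(\rho_k))$ along classical sequences $\tau$-converging to $(\rho,y)$ is $\overline I(\rho,y)$.
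\item[(b)] $\overline I$ has a minimizer in $\Xi_P$, and
$$\min_{\Xi_P}\overline I=\lim_{\e\to0}\ \inf_{\rho\in\RR_\e}I(\rho,y(\rho)).$$
Every classical sequence whose costs tend to this value has a subsequence which $\tau$-converges to a minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a classical sequence whose controls are bounded in $BV(\Omega)$. Along a subsequence $\rho_k\to\rho$ in $L^1$ and almost everywhere, and Fatou's lemma shows that $\rho\in\RR_{ad}$. The functions $\rho_k^{-1}$ are equi-integrable by the definition of $\RR_\e$, so \eqref{3.1} holds. By Lemma \ref{Lemma comp} and Theorem \ref{Th main}, a further subsequence $\tau$-converges to a pair $(\rho,y)\in\Xi_P$, with $y(\rho_k)\to y$ in $L^2$. For non-degenerate weights the energy equality gives $I=\overline I$. Hence $\overline I(\rho,y)\le\liminf_kI(\rho_k,y(\rho_k))$ along this subsequence.

Conversely, let $(\rho,y)\in\Xi_P$. The weights given by Theorem \ref{Th main} form a classical sequence, which $\tau$-converges to $(\rho,y)$ by Lemma \ref{Lemma comp}. By \eqref{5.20} its costs tend to $\overline I(\rho,y)$. This proves (a).

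Applying Lemma \ref{Lemma comp} to the truncations of any $\rho\in\RR_{ad}$, we see that $\Xi_P\ne\emptyset$. The infima in (b) increase as $\e$ decreases, and by (a) their limit $\mu$ satisfies $\mu\le\inf_{\Xi_P}\overline I<\infty$. A classical sequence whose costs tend to $\mu$ has controls bounded in $BV(\Omega)$. By the first paragraph, a subsequence $\tau$-converges to a pair in $\Xi_P$ with $\overline I\le\mu$. This proves (b).
\end{proof}

\section{Examples}\label{Sec 7}

For checkerboard weights of the kind used by Zhikov, the Plateau condition concerns a single polygon. Let $\Omega=P=(-1,1)^2$, $\Phi=\mathrm{id}$ and $\Gamma_D=\partial\Omega$. Divide $\Omega$ into $2n$ sectors $S_1,S_1',\dots,S_n,S_n'$ with equal angles at the origin, numbered counterclockwise, and put
\begin{equation}\label{7.1}
\rho=|x|^{-1/2}\ \text{ in the }S_i,\qquad\rho=|x|^{1/2}\ \text{ in the }S_i'.
\end{equation}
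This weight belongs to $BV(\Omega)$.

By the Poincar\'e inequality on dyadic pieces of $S_i$, each $v\in W_\rho$ has a limit $v_i$ at the origin along $S_i$, in the sense that the mean of $|v-v_i|$ over $S_i\cap\{s<|x|<2s\}$ tends to zero. The functionals $v\mapsto v_i$ are bounded. In the same way, the stream function of a weak solution $y$ has limits $\psi_i$ along the $S_i'$. Setting $\psi_0=\psi_n$, let $\Pi$ be the closed polygonal line with successive vertices
$$(y_1,\psi_0),\ (y_1,\psi_1),\ (y_2,\psi_1),\ (y_2,\psi_2),\ \dots,\ (y_n,\psi_{n-1}),\ (y_n,\psi_n).$$

\begin{proposition}\label{Prop polygon}
For the weight \eqref{7.1}, a weak solution is attainable if and only if $\NN(\Pi)=0$. Up to a vertical translation, every closed polygonal line with sides parallel to the axes arises as $\Pi$ for some $n$, some $f\in L^2(\Omega)$ and some weak solution.
\end{proposition}

\begin{proof}
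By Fubini's theorem we can choose squares $Q_s$ of size $s\to0$, centered within $s/8$ of the origin and outside any given null set of positions, such that
$$s\int_{\partial Q_s}\big(\rho|\nabla y|^2+\rho^{-1}|\nabla\psi|^2\big)\to0,$$
and such that the means of $|y-y_i|$ on $\partial Q_s\cap S_i$ and of $|\psi-\psi_i|$ on $\partial Q_s\cap S_i'$ tend to zero. On each of these $2n$ arcs $\rho$ is comparable to $s^{\pm1/2}$. So the variations of $y$ and $\psi$ on the arc satisfy $\ell_1\ell_2\to0$, and moreover $\ell_1\to0$ in $S_i$ and $\ell_2\to0$ in $S_i'$. The values of $U$ at the ends of the arcs thus tend to the vertices of $\Pi$. By (N2) and (N1), $\NN(U_{Q_s})\to\NN(\Pi)$. Hence \eqref{3.4} implies $\NN(\Pi)=0$.

Conversely, let $\NN(\Pi)=0$. Away from the origin $U$ belongs to $W^{1,2}$, and $(\det\nabla U)^-\le h=|\sigma_0|^2/(4\rho)$ as in \eqref{4.1}. Approximation by Lipschitz maps, as in Proposition \ref{Prop nec}, gives \eqref{3.4} for the cells which do not contain the origin. For the other cells, the same approximation on $Q\setminus Q_s$ gives $\NN(U_Q)\le\NN(U_{Q_s})+\int_Qh\,dx$, and we let $s\to0$. The first assertion now follows from Theorem \ref{Th main}.

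For the second, let $j\in\R^n$ have zero sum, and define $y\in W_\rho$ by
\begin{equation}\label{7.2}
(y,v)_\rho=\int_\Omega fv\,dx-\sum_ij_iv_i\qquad\forall v\in W_\rho.
\end{equation}
This is a weak solution. Let $v^i\in W_\rho$ be a radial cut-off times the continuous function of the angle which equals $1$ in $S_i$, vanishes in the other $S_l$, and is affine in between. Testing \eqref{7.2} with $v^i$ and integrating by parts, we find
$$-j_i=\int_\Omega\nabla^\perp\psi\cdot\nabla v^i\,dx=\psi_{i-1}-\psi_i.$$
So the increments of $\psi$ can be prescribed. The functions $v^i$ also show that the functionals $v\mapsto v_i$ are linearly independent. Their Riesz representatives $w^i$ are then independent in $L^2(\Omega)$, and for fixed $j$ we have $y_i=\int_\Omega fw^i\,dx+\mathrm{const}$. Hence a suitable $f$ gives any prescribed values $y_1,\dots,y_n$.
\end{proof}

\begin{example}[Energy identities do not suffice]
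Let $\gamma_1,\gamma_2$ be the boundaries of two unit squares which meet only at a corner, and let $\Pi=\gamma_1\gamma_2\gamma_1^{-1}\gamma_2^{-1}$. This is the double eight curve, known from the theory of Jacobians \cite{FFM,Maly}. It is not contractible in the plane with one interior point removed from each square. So every spanning disc covers one of the squares, and since the signed area is zero, $\NN(\Pi)\ge1/2$. The corresponding solution $y$ of \eqref{7.2} is therefore not attainable.

On the other hand, each side of $\Pi$ is traversed once in each direction, so $\sum_ij_i\beta(y_i)=0$ for every function $\beta$. Consequently $(y,v)_\rho=\int_\Omega fv\,dx$ holds for $v=y$, and for $v=\varphi\beta(y)$ with any test function $\varphi$ and any bounded Lipschitz $\beta$. Thus $y$ is the variational solution for the space $H_\rho+\R y$, and it satisfies all the local renormalized energy identities.
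\end{example}

\begin{example}[Lack of convexity]
Let $n=4$, and fix $f$ so that the solution of \eqref{7.2} satisfies $y_1>y_3>y_2>y_4$ for $j=0$, hence for all small $j$. For $j=(\delta,0,-\delta,0)$ and for $j=(0,\delta,0,-\delta)$, with $\delta>0$ small, $\Pi$ is a counterclockwise rectangle with segments traversed back and forth. Both solutions are attainable. For their average, $\Pi$ has winding number $-1$ on a rectangle of area $(y_3-y_2)\delta/2$. By the degree formula $\NN(\Pi)$ is at least this area, so the average is not attainable.
\end{example}

\begin{example}[A gap between the optimal values]
Let $\rho_*$ be the weight \eqref{7.1} with $n=2$. Take $\xi_1=\rho_*/2$, $\xi_2=2\rho_*$, $m=\int_\Omega\rho_*\,dx$ and $f=0$. For every control, the only attainable state is zero. Let $\rho_0$ have the least total variation in $\RR_{ad}$, and let $w\ne0$ represent the functional $v\mapsto v_1-v_2$ in $W_{\rho_0}$. All multiples of $w$ are weak solutions. With $y_d=w$,
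$$I(\rho_0,tw)=\min_{\Xi_P}\overline I-2t\|w\|_{L^2}^2+t^2\|w\|_{\rho_0}^2.$$
Taking $t>0$ small, we get $\min_{\Xi_W}I<\min_{\Xi_P}\overline I$. In particular, none of the weak optimal pairs of this problem is attainable.
\end{example}

\end{document}
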